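# A short proof of first passage mean-variance optimality for semi-Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of X. Huang and Y. Huang on minimizing the variance of a discounted first passage reward over the deterministic stationary policies with a prescribed attainable mean. The model is a non-explosive semi-Markov decision process in Borel spaces, subject to a weighted growth and drift condition and a compactness-continuity condition. We obtain the optimality equation, the characterization and existence of optimal policies, value iteration and policy improvement. The argument uses one convexity estimate, the law of total variance and one comparison inequality, together with Banach's theorem and a standard selection theorem. It also shows that one continuity hypothesis of the original theorem can be removed.

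*Keywords:* semi-Markov decision processes, first passage time, minimal variance, optimality equation, policy improvement

*Classification:* 90C40, 60J27

## 1. INTRODUCTION

Mean-variance problems, which go back to Markowitz [9], ask for the least variable return among those with a given expectation. For Markov decision processes (MDPs), see Mandl [8] and Wu and Guo [11] for first passage variances in discrete time, and Guo, Huang and Zhang [5] for a prescribed first passage mean in continuous time. Sobel [10] derived recursions for the variance of the discounted reward in finite MDPs and semi-Markov decision processes (SMDPs). Xia [12] treated finite discounted MDPs with a prescribed mean by viewing the variance as a discounted cost.

For SMDPs in Borel spaces, with unbounded rewards and discount rates depending on states and actions, the first passage mean-variance (FPMV) problem was solved by Huang and Huang [7, Theorem 3.9]. Theirs is the only proof we know at this generality. It bounds the second moment through a double series, computes three conditional expectations, and identifies the second moment with the expected cost of an auxiliary SMDP. It then appeals to [6] for the first passage theory of that model and to [1] for policy improvement.

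The goal of this paper is a direct proof of that theorem (Theorem 3.9 below), based on three observations.

* The total reward is a weighted average of the numbers $r/\alpha$ along the path, with total weight at most one. Convexity therefore bounds its square by a single geometric series in expectation.
* The law of total variance gives the policy evaluation equation with a nonnegative one-step cost. No auxiliary process is needed. Moreover, lower semicontinuity now suffices, so the continuity of the weight integrals required in [7, Assumption 3.7(iii)] can be dropped.
* The mean operator, the evaluation operator and the optimality operator satisfy the same one-sided inequality on the same space. All uniqueness, verification and convergence arguments rest on it.

Several ingredients are known. The restricted action sets and the second moment operators are those of [7]; compare [5, 12]. The variance recursion is Sobel's [10], and its use for minimization appears in [12]. Monotone contractions go back to Blackwell [2] and Denardo [4], and our treatment of policy improvement follows the classical pattern of [1, Section 7.5]. Our contribution is the short route through these ideas and the weaker hypothesis. Apart from textbook facts, the only result used without proof is the selection theorem in Lemma 3.7.

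Section 2 describes the model, and Section 3 contains the whole proof. Section 4 gives two examples, Section 5 specializes the optimality equation, and Section 6 concludes.

## 2. THE CONTROL MODEL

We consider the model
$$\{E,\ B,\ (A(x)\subset A,\ x\in E),\ Q(\cdot,\cdot|x,a),\ r(x,a),\ \alpha(x,a),\ g(x)\}. \tag{1}$$
The state space $E$ and the action space $A$ are Borel spaces. The target set $B\subset E$ and the set $K:=\{(x,a): a\in A(x)\}$ are Borel. The stochastic kernel $Q(dt,dy|x,a)$ on $(0,\infty)\times E$ given $K$ is the joint law of the sojourn time and the next state; as usual, sojourn times are positive. We write $Q(t,D|x,a)$ for the mass of $(0,t]\times D$. The reward rate $r$, the discount rate $\alpha$ and the prescribed mean $g$ are real Borel functions.

Let $F$ be the set of policies, that is, of Borel maps $f:E\to A$ with $f(x)\in A(x)$. Under $P_x^f$ we have $J_0=x$ and $A_n=f(J_n)$, and given the past, $(\Theta_{n+1},J_{n+1})$ has law $Q(\cdot,\cdot|J_n,A_n)$. Put $T_n:=\Theta_1+\dots+\Theta_n$.

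**Assumption 2.1.** $T_n\to\infty$ $P_x^f$-almost surely, for all $x\in E$ and $f\in F$.

Set $(x(t),a(t)):=(J_n,A_n)$ for $T_n\le t<T_{n+1}$, and let $\tau_B:=\inf\{t\ge0:x(t)\in B\}$. The first passage reward, its mean and its variance are
$$Z:=\int_0^{\tau_B}e^{-\int_0^t\alpha(x(s),a(s))ds}\,r(x(t),a(t))\,dt,\qquad V(x,f):=E_x^fZ,\qquad \sigma^2(x,f):=\operatorname{Var}_x^fZ .$$
The mean and variance vanish on $B$. We therefore regard them, and $g$, as functions on $B^c$, and **every function on $B^c$ is extended by zero on $B$**.

As in [7], the set
$$F_g:=\{f\in F: V(x,f)=g(x)\ \ \forall x\in B^c\}$$
is assumed to be nonempty throughout. The value function is $\sigma_*^2(x):=\inf_{f\in F_g}\sigma^2(x,f)$. A policy $f\in F_g$ is *FPMV-optimal* if $\sigma^2(\cdot,f)=\sigma_*^2$ on $B^c$.

## 3. MAIN RESULTS

### 3.1. The policies with mean $g$

For $x\in B^c$ and $a\in A(x)$, let $(\Theta,Y)$ have law $Q(\cdot,\cdot|x,a)$, with expectation $E_{x,a}$. Put $\beta:=e^{-\alpha(x,a)\Theta}$ and, for $p=1,2$,
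$$m_p(D|x,a):=E_{x,a}[\beta^pI_D(Y)],\qquad m_pu(x,a):=E_{x,a}[\beta^pu(Y)]=\int_{B^c}u(y)\,m_p(dy|x,a).$$
We often omit the arguments $(x,a)$.

**Assumption 3.1.** There are constants $M,\alpha_0>0$, $\rho\in(0,1)$ and a Borel function $w\ge1$ such that, for $x\in B^c$ and $a\in A(x)$,

(i) $|r(x,a)|\le Mw(x)$ and $\alpha(x,a)\ge\alpha_0$;

(ii) $m_1(w^2)(x,a)\le\rho^2w^2(x)$.

Let $\varphi:=r/\alpha$, so that $|\varphi|\le Mw/\alpha_0$. Since $\alpha>0$, Fubini's theorem gives
$$m_p(D|x,a)=\int_0^\infty p\alpha e^{-p\alpha t}Q(t,D|x,a)\,dt. \tag{2}$$
We work in the Banach space $\mathbb M=M_{w^2}(B^c)$ of Borel functions on $B^c$ with $\|u\|:=\sup_{B^c}|u|/w^2<\infty$.

**Lemma 3.2.** *Under Assumptions 2.1 and 3.1, the integral $Z$ converges absolutely almost surely, and*
$$E_x^fZ^2\le\frac{M^2w^2(x)}{\alpha_0^2(1-\rho^2)}\qquad\forall x\in B^c,\ f\in F.$$
*In particular, $V(\cdot,f)$, $\sigma^2(\cdot,f)$, $g$ and $g^2$ belong to $\mathbb M$.*

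*Proof.* Let $N:=\inf\{n:J_n\in B\}$, so that $\tau_B=T_N$ with $T_\infty=\infty$. Put $\Gamma_n:=\prod_{k<n}e^{-\alpha(J_k,A_k)\Theta_{k+1}}$ and $\varphi_n:=\varphi(J_n,A_n)$. Integration over each sojourn gives
$$Z=\sum_{n<N}(\Gamma_n-\Gamma_{n+1})\varphi_n, \tag{3}$$
and likewise for $|r|$ with $|\varphi_n|$. The weights $\Gamma_n-\Gamma_{n+1}$ are nonnegative and sum to at most one. By convexity,
$$\Big(\sum_{n<N}(\Gamma_n-\Gamma_{n+1})|\varphi_n|\Big)^2\le\sum_{n<N}(\Gamma_n-\Gamma_{n+1})\varphi_n^2\le\frac{M^2}{\alpha_0^2}\sum_{n<N}\Gamma_nw^2(J_n).$$
Assumption 3.1(ii) and induction give $E_x^f[\Gamma_nw^2(J_n);\,n<N]\le\rho^{2n}w^2(x)$. Summing over $n$ proves the bound. The last claim follows from $w\ge1$ and $F_g\neq\emptyset$. □

Fix $x\in B^c$, $f\in F$ and $a=f(x)$, and take $(\Theta,Y)=(\Theta_1,J_1)$. Separating the first term of (3) gives $Z=(1-\beta)\varphi+\beta Z'$, where $Z'$ is the reward of the shifted path. Given $(\Theta,Y)$, the variable $Z'$ has the law of $Z$ under $P_Y^f$. Hence
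$$E_x^f[Z\,|\,\Theta,Y]=(1-\beta)\varphi+\beta V(Y,f),\qquad \operatorname{Var}_x^f[Z\,|\,\Theta,Y]=\beta^2\sigma^2(Y,f). \tag{4}$$
The process will be used only through Lemma 3.2 and (4).

Since $0<\beta<1$, Assumption 3.1(ii) yields, for $u,v\in\mathbb M$ and $p=1,2$,
$$m_pu(x,a)-m_pv(x,a)\le m_1\big((u-v)^+\big)(x,a)\le\rho^2\|(u-v)^+\|\,w^2(x). \tag{5}$$
This inequality survives adding a common term and taking an infimum over actions. Thus every operator below satisfies the hypothesis (6) of the next lemma.

**Lemma 3.3.** *Let $S:\mathbb M\to\mathbb M$ satisfy*
$$Su-Sv\le\rho^2\|(u-v)^+\|\,w^2\qquad\forall u,v\in\mathbb M. \tag{6}$$
*Then $S$ is monotone and has a unique fixed point $u_S$, with $\|S^nu-u_S\|\le\rho^{2n}\|u-u_S\|$. Moreover, $u\le Su$ implies $u\le u_S$, and $u\ge Su$ implies $u\ge u_S$.*

*Proof.* Monotonicity is the case $u\le v$ of (6). Exchanging $u$ and $v$ shows that $S$ is a $\rho^2$-contraction, so Banach's theorem applies. If $u\le Su$, then $u\le S^nu\to u_S$. The other case is symmetric. □

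Now put
$$\xi:=(1-\beta)\varphi+\beta g(Y),\qquad A_g(x):=\{a\in A(x):E_{x,a}\xi=g(x)\},$$
and $K_g:=\{(x,a):x\in B^c,\ a\in A_g(x)\}$. Here $E_{x,a}\xi=\bar r+m_1g$, where by (2)
$$\bar r:=\varphi\,[1-m_1(E)]=r\int_0^\infty e^{-\alpha t}(1-Q(t,E|x,a))\,dt.$$
So $A_g(x)$ is the set defined in [7, (17)].

**Theorem 3.4.** *Under Assumptions 2.1 and 3.1, a policy $f$ lies in $F_g$ if and only if $f(x)\in A_g(x)$ for all $x\in B^c$.*

*Proof.* Let $Su(x):=(\bar r+m_1u)(x,f(x))$. By (4) and Lemma 3.3, $V(\cdot,f)$ is the only fixed point of $S$ in $\mathbb M$. Hence $V(\cdot,f)=g$ if and only if $Sg=g$. □

### 3.2. The variance as a fixed point

Expanding $\xi^2$ shows that the cost function of [7] is
$$R:=\varphi^2[1+m_2(E)-2m_1(E)]+2\varphi\,[m_1g-m_2g]=E_{x,a}\xi^2-m_2(g^2). \tag{7}$$
Convexity gives $\xi^2\le(1-\beta)\varphi^2+\beta g^2(Y)$. Therefore $|R|\le\varphi^2+m_1(g^2)$, which is at most a constant times $w^2(x)$. For $u\in\mathbb M$ and $f\in F_g$ define
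$$H_u:=R+m_2u,\qquad T^fu(x):=H_u(x,f(x)),\qquad Tu(x):=\inf_{a\in A_g(x)}H_u(x,a).$$
On $K_g$ the mean of $\xi$ is $g(x)$, so (7) gives
$$H_u(x,a)=g^2(x)+\operatorname{Var}_{x,a}\xi+m_2(u-g^2)(x,a). \tag{8}$$

**Theorem 3.5.** *Under Assumptions 2.1 and 3.1, for each $f\in F_g$ the second moment $U_f:=\sigma^2(\cdot,f)+g^2$ is the unique fixed point of $T^f$ in $\mathbb M$.*

*Proof.* As $V(\cdot,f)=g$, the conditional mean in (4) is $\xi$. The law of total variance gives
$$\sigma^2(x,f)=\operatorname{Var}_{x,f(x)}\xi+E_{x,f(x)}[\beta^2\sigma^2(Y,f)].$$
By (8), this says that $U_f=T^fU_f$. Uniqueness follows from Lemma 3.3. □

### 3.3. Existence and computation of FPMV-optimal policies

The following condition consists of parts (i) and (ii) of [7, Assumption 3.7]. We do not impose part (iii), the continuity in $a$ of $m_1w$ and $m_2(w^2)$.

**Assumption 3.6.** For each $x\in B^c$:

(i) $A(x)$ is compact;

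(ii) $r(x,a)$, $\alpha(x,a)$ and $Q(t,D|x,a)$ are continuous in $a\in A(x)$, for every $t\ge0$, every Borel $D\subset B^c$, and $D=E$.

We use the following case of a classical selection theorem.

**Lemma 3.7** (Brown and Purves [3, Corollary 1])**.** *Let $X$ and $A$ be Borel spaces, and let $G\subset X\times A$ be Borel with nonempty compact sections $G_x$. Let $H:G\to\mathbb R$ be Borel, with $H(x,\cdot)$ lower semicontinuous on $G_x$ for each $x$. Then some Borel map $f:X\to A$ satisfies $f(x)\in G_x$ and $H(x,f(x))=\min_{a\in G_x}H(x,a)$ for all $x$.*

**Lemma 3.8.** *Under Assumptions 2.1, 3.1 and 3.6, each $A_g(x)$ is compact and $T$ maps $\mathbb M$ into itself. If $u\in\mathbb M$ is bounded below, then $H_u(x,\cdot)$ is lower semicontinuous, and $Tu=T^fu$ for some $f\in F_g$.*

*Proof.* Fix $x\in B^c$. The function $\alpha(x,\cdot)$ is bounded and at least $\alpha_0$. By (2) and dominated convergence, $m_p(D|x,\cdot)$ is continuous for the sets $D$ in Assumption 3.6. Uniform approximation by simple functions shows that $m_pu(x,\cdot)$ is continuous for bounded $u$. If $u\in\mathbb M$ is bounded below, then $m_pu=\sup_nm_p(u\wedge n)$ is lower semicontinuous in $a$.

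Truncating $g$ at $\pm n$ changes it by at most $g^2/n$, and so changes $m_pg$ by at most $\rho^2\|g^2\|w^2(x)/n$, uniformly in $a$. Hence $m_pg(x,\cdot)$ is continuous. Thus $R(x,\cdot)$ is continuous and $A_g(x)$ is closed in $A(x)$.

The set $K_g$ is defined by an equality of Borel functions, and its sections are nonempty by Theorem 3.4. For $u$ bounded below, Lemma 3.7 therefore gives a Borel minimizer of $H_u$ over $K_g$. Extended to $B$ by any fixed policy, it lies in $F_g$ by Theorem 3.4. In particular, $Tu$ is Borel for such $u$.

For arbitrary $u\in\mathbb M$, dominated convergence gives $H_{u\vee(-n)}\downarrow H_u$. Exchanging two infima shows that $Tu=\inf_nT(u\vee(-n))$ is Borel. It has finite norm by the bound on $R$ and Assumption 3.1(ii). □

The *policy improvement algorithm* of [7] proceeds as follows.

1. Compute the sets $A_g(x)$, which determine $F_g$.
2. Choose $h_0\in F_g$ and set $k=0$.
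3. Compute $U_k:=U_{h_k}$ as the fixed point of $T^{h_k}$.
4. Let $D_k(x):=\{a\in A_g(x):H_{U_k}(x,a)<U_k(x)\}$ for $x\in B^c$. Choose $h_{k+1}\in F$ with $h_{k+1}(x)\in D_k(x)$ if $D_k(x)\ne\emptyset$, and $h_{k+1}(x)=h_k(x)$ otherwise.
5. Stop if $h_{k+1}=h_k$ on $B^c$. Otherwise repeat from step 3 with $k+1$.

We call step 4 *greedy* if $h_{k+1}(x)$ minimizes $H_{U_k}(x,\cdot)$ over $A_g(x)$ for all $x\in B^c$.

**Theorem 3.9.** *Suppose that $F_g\neq\emptyset$ and that Assumptions 2.1, 3.1 and 3.6 hold.*

**(a)** *The function $\sigma_*^2+g^2$ is the unique solution in $\mathbb M$ of the optimality equation $u=Tu$.*

**(b)** *A policy $f\in F_g$ is FPMV-optimal if and only if $\sigma_*^2+g^2=T^f(\sigma_*^2+g^2)$, that is, if and only if $f$ attains the minimum in the optimality equation.*

**(c)** *Such a policy exists.*

**(d)** *If $u_0=0$ and $u_{n+1}=Tu_n$, then $\|u_n-g^2-\sigma_*^2\|\le\rho^{2n}\|\sigma_*^2+g^2\|$.*

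**(e)** *Step 4 can always be carried out, even greedily. It never increases the variance, and it strictly lowers it wherever the action changes. The algorithm stops at $h_k$ if and only if $h_k$ is FPMV-optimal. It does stop if $F_g$ has only finitely many restrictions to $B^c$. If all steps are greedy, then*
$$\|\sigma^2(\cdot,h_k)-\sigma_*^2\|\le\rho^{2k}\|\sigma^2(\cdot,h_0)-\sigma_*^2\|.$$
*If a greedy run never stops, there is a policy $h$ such that $h(x)$ is a cluster point of $(h_k(x))_k$ for every $x\in B^c$, and each such policy is FPMV-optimal.*

*Proof.* (a)–(d). By Lemmas 3.3 and 3.8, $T$ has a unique fixed point $u_*\in\mathbb M$. By (8), $T(g^2)\ge g^2$, so $u_*\ge g^2\ge0$. Lemma 3.8 thus gives $f^*\in F_g$ with $T^{f^*}u_*=u_*$, and Theorem 3.5 gives $u_*=U_{f^*}$. For any $f\in F_g$ we have $u_*=Tu_*\le T^fu_*$, whence $u_*\le U_f$ by Lemma 3.3. Consequently
$$u_*=\min_{f\in F_g}U_f=\sigma_*^2+g^2 .$$
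A policy $f\in F_g$ is optimal exactly when $U_f=u_*$, which by Theorem 3.5 means $T^fu_*=u_*$. This proves (a), (b) and (c). Part (d) is the estimate in Lemma 3.3.

(e). Since $U_k\ge0$, Lemma 3.8 provides a minimizer of $H_{U_k}$. Using it on the Borel set $\{TU_k<U_k\}=\{x:D_k(x)\ne\emptyset\}$, and $h_k$ elsewhere, gives a greedy step.

For any choice in step 4 we have $h_{k+1}\in F_g$ and $T^{h_{k+1}}U_k\le U_k$. Lemma 3.3 gives $U_{k+1}\le U_k$, and hence
$$U_{k+1}=T^{h_{k+1}}U_{k+1}\le T^{h_{k+1}}U_k\le U_k. \tag{9}$$
The last inequality is strict wherever $D_k(x)\neq\emptyset$. So no restriction to $B^c$ can recur before the algorithm stops. Since $H_{U_k}(x,h_k(x))=U_k(x)$, the algorithm stops exactly when all $D_k(x)$ are empty. This means $TU_k=U_k$, that is, $U_k=u_*$.

For a greedy step, (9) gives $0\le U_{k+1}-u_*\le TU_k-Tu_*$, and the rate follows from (6). In an infinite greedy run,
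$$H_{u_*}(x,h_k(x))\le H_{U_k}(x,h_k(x))=U_k(x)\longrightarrow u_*(x).$$
By lower semicontinuity, each cluster point of $(h_k(x))_k$ minimizes $H_{u_*}(x,\cdot)$ on the compact set $A_g(x)$. A policy selecting such points is optimal by Theorem 3.4 and (b). To obtain one, let $d$ be a metric on $A$ and apply Lemma 3.7 on $K_g$ to $\liminf_kd(a,h_k(x))$. This function is Borel, is continuous in $a$, and has minimum zero. □

**Remark 3.10.** Part (e) of [7, Theorem 3.9] presents the algorithm with the stopping criterion in step 5, but does not discuss runs that never stop. Part (e) above proves that criterion and also treats infinite runs. Example 4.2 shows that, even under all the hypotheses of [7], finite termination can fail, and so can convergence to the optimum without a rule such as the greedy one.

## 4. EXAMPLES

In both examples $B=\{0\}$, the state $0$ is absorbing with unit sojourn times, and $\alpha\equiv1$. We specify sojourn times through $\beta=e^{-\Theta}$. They are bounded away from zero, so Assumption 2.1 holds. In each model every feasible action satisfies $E_{x,a}\xi=g(x)$, so $F_g=F$.

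The first example is covered by Theorem 3.9 but not by [7].

**Example 4.1.** Let $E=\{0,1,2,\dots\}$ and $\beta=1/2$ on $B^c$. A state $n\ge2$ has a single action, with reward rate $n$ and next state $0$; put $g(n)=n/2$. At state $1$ let
$$A(1)=\{0\}\cup\{1/n:n\ge2\},\qquad r(1,a)=-a/2,\qquad g(1)=0 .$$
Action $1/n$ leads to $n$ with probability $n^{-2}$, and otherwise to $0$. Action $0$ leads to $0$.

Assumptions 3.1 and 3.6 hold with $w(n)=\max(n,1)$, $M=\alpha_0=1$ and $\rho^2=1/2$. However, any weight satisfying Assumption 3.1 has $w(n)\ge n/M$ for $n\geq 2$, so
$$m_2(w^2)(1,1/n)\ge\frac1{4M^2},\qquad m_2(w^2)(1,0)=0 .$$
Thus [7, Assumption 3.7(iii)] fails for every admissible weight. The variance at state $1$ is $(1-a^2)/16$ for $a\ne0$, and $0$ for the optimal action $a=0$. It is lower semicontinuous but not continuous in $a$.

**Example 4.2.** The next two models satisfy all hypotheses of [7], with $w\equiv1$ and $\rho^2=1/2$. In both, $g=1$ on $B^c$.

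(a) Let $E=\{0,1,2,\dots\}$, with two actions $s,c$ at each $n\ge1$. Action $s$ has reward rate $2$ and next state $0$, and $\beta=\frac12\pm2^{-n-1}$ with equal probabilities. Action $c$ has $\beta=\frac12$ and next state $n-1$; its reward rate is $2$ if $n=1$, and $1$ otherwise. By (8), for any policy $h$,
$$H_{U_h}(n,s)=1+4^{-n},\qquad H_{U_h}(n,c)=1+\tfrac14\sigma^2(n-1,h).$$
Start with $h_0\equiv s$. By induction, step 4 forces $h_k$ to use $c$ exactly on $\{1,\dots,k\}$. Hence no run from $h_0$ stops.

(b) Let $E=\{0,1\}$, $A(1)=[0,1]$ and $r(1,a)=2$, with next state $0$. Let $\beta$ equal $\frac14,\frac12,\frac34$ with probabilities $\frac a2,1-a,\frac a2$. The variance is $a/4$. The sequence $h_k(1)=\frac12+2^{-k-1}$ obeys step 4, but it converges to the non-optimal action $\frac12$.

## 5. THE DISCRETE-TIME AND CONTINUOUS-TIME CASES

Under the hypotheses of Theorem 3.9, identity (8) puts the optimality equation in the form
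$$\sigma_*^2(x)=\min_{a\in A_g(x)}\big\{\operatorname{Var}_{x,a}\xi+E_{x,a}[\beta^2\sigma_*^2(Y)]\big\},\qquad x\in B^c. \tag{10}$$

**Case 1: discrete time.** If $\Theta\equiv1$, then $\beta=e^{-\alpha(x,a)}$ is deterministic, and (10) becomes
$$\sigma_*^2(x)=\min_{a\in A_g(x)}e^{-2\alpha(x,a)}\big\{\operatorname{Var}_{x,a}g(Y)+E_{x,a}\sigma_*^2(Y)\big\}.$$

**Case 2: continuous time.** Let $\Theta$ be exponential with rate $q=q(x,a)>0$ and independent of $Y$. Then $E_{x,a}\beta^p=q/(p\alpha+q)$. On $K_g$ we have $(\alpha+q)g(x)=r+qE_{x,a}g(Y)$, so (7) reduces to $R=2rg(x)/(2\alpha+q)$. Since the minimum is attained, $u_*=\sigma_*^2+g^2$ satisfies
$$\min_{a\in A_g(x)}\big\{2rg(x)+q\,[E_{x,a}u_*(Y)-u_*(x)]-2\alpha u_*(x)\big\}=0 .$$

These are equivalent forms of the equations in [7, Section 5]; for the second, see also [5].

## 6. CONCLUDING REMARKS

We have proved the FPMV theorem of [7] from one moment bound and the mean and variance of the reward given the first jump. The double series, the auxiliary SMDP, and the results imported from first passage theory and policy iteration are not needed. Because the one-step cost is a variance, minimizers are required only for nonnegative functions, and this is why the continuity assumption on the weight integrals can be removed.

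## REFERENCES

[1] N. Bäuerle and U. Rieder: Markov Decision Processes with Applications to Finance. Springer, Heidelberg 2011.

[2] D. Blackwell: Discounted dynamic programming. Ann. Math. Statist. *36* (1965), 226–235.

[3] L. D. Brown and R. Purves: Measurable selections of extrema. Ann. Statist. *1* (1973), 902–912.

[4] E. V. Denardo: Contraction mappings in the theory underlying dynamic programming. SIAM Rev. *9* (1967), 165–177.

[5] X. P. Guo, X. X. Huang, and Y. Zhang: On the first passage $g$-mean-variance optimality for discounted continuous-time Markov decision processes. SIAM J. Control Optim. *53* (2015), 1406–1424.

[6] Y. H. Huang and X. P. Guo: Constrained optimality for first passage criteria in semi-Markov decision processes. In: Optimization, Control, and Applications of Stochastic Systems, Birkhäuser/Springer, New York 2012, pp. 181–202.

[7] X. X. Huang and Y. H. Huang: Mean-variance optimality for semi-Markov decision processes under first passage criteria. Kybernetika *53* (2017), 59–81.

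[8] P. Mandl: On the variance in controlled Markov chains. Kybernetika *7* (1971), 1–12.

[9] H. M. Markowitz: Portfolio Selection: Efficient Diversification of Investments. Wiley, New York 1959.

[10] M. J. Sobel: The variance of discounted Markov decision processes. J. Appl. Probab. *19* (1982), 794–802.

[11] X. Wu and X. P. Guo: First passage optimality and variance minimisation of Markov decision processes with varying discount factors. J. Appl. Probab. *52* (2015), 441–456.

[12] L. Xia: Mean-variance optimization of discrete time discounted Markov decision processes. Automatica *88* (2018), 76–82. arXiv:1708.07095.
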